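# The Memory Cost of Dimension-free High-order Nonconvex Finite-sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order methods find stationary points of a nonconvex sum of $n$ functions with a number of oracle calls that is independent of the dimension $d$. Between calls, however, they store a derivative tensor with about $d^p$ entries, where $p$ is the order of smoothness. We ask whether this tensor can be compressed, and prove that for every $p\ge4$ it cannot. Any randomized algorithm with $Q$ oracle calls and $S$ bits of memory needs $QS=\widetilde\Omega(nd^p)$, which is tight up to logarithmic factors. The bound holds at constant accuracy, for a regularized degree-$p$ polynomial with polynomially bounded coefficients. It also determines the communication complexity of the distributed problem. The case $p=3$ is an exception: there we give an algorithm with $\widetilde O(d^2)$ bits whose oracle complexity depends only logarithmically on $d$.

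## 1. Introduction

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be possibly nonconvex functions with $L$-Lipschitz $p$-th derivatives, and let
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f(0)-\inf f\le\Delta .$$
The task is to find an $\epsilon$-stationary point, meaning $\|\nabla f(x)\|\le\epsilon$, by querying the derivatives of one component at a time. Write $K=\Delta L^{1/p}\epsilon^{-(p+1)/p}$. The number of queries is now well understood.

- *Full Taylor models.* Regularized $p$-th order steps need $O(n+nK)$ calls (Birgin et al., 2017).
- *Sampled Taylor models.* For $p=2$, sampling gradients and Hessians improves the dependence on $n$, but matrix concentration introduces a factor $\log d$ (Zhou et al., 2018; Shen et al., 2019).
- *Stored Taylor models.* Zhou & Gu (2022) removed this factor. Their TP-TE estimator stores all derivatives of $f$ up to order $p$ at a reference point and samples only a correction to the gradient. It needs $\widetilde O(n+n^{1-1/(2p)}K)$ calls, with no dependence on $d$. Wu et al. (2026) proved that this exponent of $n$ is optimal.

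The last approach removes the dimension from the oracle complexity by remembering about $d^p$ numbers. This looks wasteful, since the output has $d$ coordinates and a single gradient certifies it. A sketch, a low-rank approximation or a few adaptively chosen contractions might serve equally well. This suggests the question:

*Must a dimension-free method remember the whole derivative tensor?*

For $p\ge4$ we show that it must, up to logarithmic factors. Every algorithm with $Q$ calls and $S$ bits satisfies $QS=\widetilde\Omega(nd^p)$ (Theorem 5.6). In particular, a method that can store tensors only of order $q<p$ needs $\widetilde\Omega(d^{p-q})$ passes over the data, on a class where $O(1)$ passes suffice with the full tensor. We know of no earlier memory lower bound beyond $d^2$ for this problem.

Counting tensor entries cannot prove this, because the statement is false for $p=3$. In that case a lower bound on $f$ forces the Hessian to control the third derivative, and $\widetilde O(d^2)$ bits suffice (Theorem 4.3). Table 1 summarizes the results.

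*Table 1. Oracle calls and memory for finding $\epsilon$-stationary points.*

| Result | Order | Calls | Memory |
|---|---|---|---|
| TP-TE (Zhou & Gu, 2022) | any $p$ | $\widetilde O(n+n^{1-1/(2p)}K)$ | $O(d^p)$ reals |
| Lower bound (Wu et al., 2026) | $p\ge2$ | $\Omega(n^{1-1/(2p)}K)$ | unlimited |
| Rounded Taylor steps (Theorem 4.1) | any $p$ | $O(n+nK)$ | $\widetilde O(d^p)$ bits |
| **Theorem 4.3** | $p=3$ | $\widetilde O(n+nK^{3/2})$ | $\widetilde O(d^2)$ bits |
| **Lower bound (Theorem 5.6)** | $p\ge4$ | $\widetilde\Omega(nd^p/S)$ | $S$ bits |

**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|h\|_A^2=h^\top Ah$. The Jacobian of a map $q$ is $Dq$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$, and a tilde hides logarithmic factors. For a differentiable function $g$ on a box $Y$, define
$$\operatorname{gap}_g(y)=\max_{y'\in Y}\langle\nabla g(y),y-y'\rangle .$$
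This measure of constrained stationarity is invariant under affine changes of coordinates.

## 2. Related Work

**Oracle lower bounds** Carmon et al. (2020) proved that the dependence on $\epsilon$ in $K$ is optimal for one function. Emmenegger et al. (2021) and Wu et al. (2026) treated finite sums. These works place no restriction on memory.

**Memory-constrained optimization** Woodworth & Srebro (2019) asked about memory–query tradeoffs in nonsmooth convex optimization. Lower bounds were obtained by Marsden et al. (2022), Blanchard et al. (2023) and Menart et al. (2026), among others. Dagan et al. (2019) proved quadratic space bounds for one-pass linear regression, and Vempala et al. (2020) studied the communication complexity of linear systems. The relevant memory scale in these works is at most $d^2$ numbers.

**Hardness of local search** Embedding a hidden path in a smooth function goes back to Vavasis (1993), and paths with time stamps appear in Hubáček & Yogev (2017). Communication lower bounds for path-following problems are due to Göös & Rubinstein (2018), Babichenko et al. (2019) and Babichenko & Rubinstein (2020). The last of these is closest in technique. We borrow its outline: lift a path problem, add variables that report the players' local information, and alternate between two reports. Its potentials are not low-degree polynomials, its accuracy tends to zero, and its path problem costs only the square root of the input length. Our bound requires an almost lossless encoding into one degree-$p$ polynomial, with no spurious stationary point anywhere in $\mathbb R^d$.

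We also use two standard devices: weighted quadratic penalties that enforce a circuit (see Fearnley et al., 2024), and symmetrization over the players (Phillips et al., 2012).

## 3. Preliminaries and Assumptions

The first two assumptions are those of Zhou & Gu (2022).

**Assumption 3.1.** Each $\nabla^pf_i$ is $L$-Lipschitz in the operator norm.

**Assumption 3.2.** $f(0)-\inf f\le\Delta$.

Counting bits also requires a bound on magnitudes. Otherwise even a univariate quadratic could demand arbitrarily high precision.

**Assumption 3.3.** For some $\Gamma\ge2$, all partial derivatives of order at most $p$ of every $f_i$ at the origin lie in $[-\Gamma,\Gamma]$, and $L,\Delta,\epsilon\in[1/\Gamma,\Gamma]$.

**Definition 3.4.** A *$(Q,S)$-algorithm* has a state in $\{0,1\}^S$, $S\ge1$, and free access to a read-only random string. From these it either produces its output or chooses a query $(i,x)$. The oracle returns $\nabla f_i(x),\dots,\nabla^pf_i(x)$. The next state is any measurable function of the old state, the random string and the reply. The algorithm makes at most $Q$ calls. On every instance satisfying Assumptions 3.1–3.3, it outputs an $\epsilon$-stationary point with probability at least $2/3$.

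Thus computation is free, and only what is retained between calls is charged.

We use one result from communication complexity. Let $\mathcal S$ be a search problem on $a$ input bits. In the problem $\mathcal S\circ\mathrm{IP}_b$, each input bit is the inner product modulo 2 of a $b$-bit string held by Alice and one held by Bob. Let $R^{\rm dt}_\beta$ and $R^{\rm cc}_\beta$ denote randomized query complexity and public-coin communication complexity at error $\beta$. A promise is handled by accepting every output on inputs that violate it.

**Theorem 3.5** (Chattopadhyay et al., 2021, Theorem 1.2 for the inner product gadget). *There is an absolute constant $C$ such that, for $b\ge C\log a$ and fixed $\beta>0$,*
$$R^{\rm cc}_\beta(\mathcal S\circ\mathrm{IP}_b)=\Omega\big((R^{\rm dt}_{\beta'}(\mathcal S)-O(1))\,b\big),\qquad\beta'=\beta+2^{-\Omega(b)} .$$

## 4. Warm-up: Upper Bounds on Memory

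Rounding the usual high-order method gives the benchmark.

**Theorem 4.1.** *For every $p\ge1$ there is a deterministic $(Q,S)$-algorithm with $Q=O(n(1+K))$ and $S=O(d^p\log(nd\Gamma))$.*

*Proof.* See Appendix A.1. □

For $p=3$ the tensor can be discarded. Nesterov (2021) used convexity to control the third derivative by the Hessian. The next lemma obtains a substitute from boundedness below.

**Lemma 4.2.** *Suppose that $\nabla^3f$ is $1$-Lipschitz and $f(x)-\inf f\le1$. Put $\mu=200$, $A=\nabla^2f(x)+\mu I$ and $\varphi(h)=f(x+h)+\frac\mu2\|h\|^2$. Then $A\succeq\frac\mu2I$, $\|\nabla f(x)\|_{A^{-1}}\le2$, and*
$$\tfrac12A\preceq\nabla^2\varphi(h)\preceq\tfrac32A\quad\text{whenever }\|h\|_A\le10 .$$

*Proof.* Let $g,H,T$ be the first three derivatives at $x$. For every $h$, Taylor's theorem gives
$$-1\le\langle g,h\rangle+\tfrac12H[h,h]+\tfrac16T[h,h,h]+\tfrac1{24}\|h\|^4.\tag{4.1}$$
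Averaging over $\pm h$ with $\|h\|=1$ shows $H\succeq-3I$, so $A\succeq\frac\mu2I$.

Next add $2/3$ of (4.1) at $h$ to $1/3$ of (4.1) at $-2h$. The gradient cancels, leaving
$$T[h,h,h]\le3+3H[h,h]+\tfrac34\|h\|^4\le3+3\|h\|_A^2+3\|h\|_A^4/\mu^2 .$$
Taking $\|h\|_A=\mu$ and using homogeneity yields $|T[h,h,h]|\le7\|h\|_A^3/\mu$ for all $h$. A symmetric form on a Euclidean space attains its norm on the diagonal (Banach, 1938). Therefore
$$|(\nabla^2\varphi(h)-A)[v,v]|\le|T[h,v,v]|+\tfrac12\|h\|^2\|v\|^2\le\Big(\frac{7\|h\|_A}\mu+\frac{2\|h\|_A^2}{\mu^2}\Big)\|v\|_A^2 .$$
The last factor in parentheses is below $1/2$ when $\|h\|_A\le10$. Finally, (4.1) gives $-\langle g,h\rangle\le2$ whenever $\|h\|_A=1$. □

One stored Hessian therefore preconditions a whole proximal step.

**Theorem 4.3.** *For $p=3$ there is a deterministic $(Q,S)$-algorithm with $Q=O(n(1+K^{3/2})\log(nd\Gamma))$ and $S=O(d^2\log(nd\Gamma))$.*

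*Proof.* See Appendix A.2. □

## 5. Incompressible High-order Derivatives

Fix $p\ge4$. Let $\ell$ be a sufficiently large multiple of $p$, and set $N=2^\ell$ and $m=\ell^2$. We construct a problem that needs $\Omega(N)$ bits of communication, and encode it in dimension $N^{1/p}\ell^{O(1)}$. An object is *public* if it does not depend on either player's input. Bits are written as signs, with $-1$ standing for the bit 1.

### 5.1. A Line Hidden in Shared Tables

The end of a time-stamped path stored in $N$ cells can be found with $O(\sqrt N)$ reads, by sampling cells and continuing from the latest one (Aldous, 1983). We prevent this by splitting each pointer among $\ell$ cells.

There are $\ell$ tables, each with $N$ cells addressed by $\{\pm1\}^\ell$. An instance has bijections $\pi_1,\dots,\pi_\ell:\{0,\dots,N-1\}\to\{\pm1\}^\ell$, which define the *keys*
$$v_t=(\pi_1(t),\dots,\pi_\ell(t))\in\{\pm1\}^m .$$
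The keys $v_0,v_1$ are fixed and public. We set $v_{-1}=v_1$ and $v_N=v_{N-2}$.

Cell $\pi_j(t)$ of table $j$ contains the *stamp* $t$ in binary and a *share* in $\{\pm1\}^{2m}$. The coordinatewise product of the $\ell$ shares with stamp $t$ is promised to be $(v_{t-1},v_{t+1})$. The task is to output $v_{N-1}$.

In the two-party version we compose with $\mathrm{IP}_b$, where $b=\Theta(\ell)$ is as in Theorem 3.5. Each player then holds $\ell$ tables with $N$ cells each, and a cell has $O(\ell^3)$ bits.

**Lemma 5.1.** *Finding $v_{N-1}$ with error at most $2/5$ requires $\Omega(N)$ bits of communication.*

*Proof.* By Theorem 3.5, it suffices to show that a deterministic algorithm reading $N/8$ cells succeeds with probability $o(1)$ on a uniformly random valid instance. Make it first read the cells named by $v_0$ and $v_1$, and finally the cells named by its output. It makes $q\le N/4$ reads, and we may assume that none is repeated.

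Call level $t$ *complete* once all $\ell$ cells with stamp $t$ have been read. A *jump* occurs when a level $t\ge2$ becomes complete while level $t-1$ is not. Success completes level $N-1$, so it requires a jump.

Before the first jump, the complete levels are $0,\dots,r$ for some $r$. Any proper subset of the shares of a level is uniform and independent of the bijections. Conditioned on the history, each $\pi_j$ is therefore uniform subject to the stamps already read and to $v_{r+1}$. These fix at most $q+1$ of its values. Hence, for fixed $t\ge r+2$, the next read has stamp $t$ with conditional probability at most $2/N$.

If the first jump is at level $t$, this event has happened $\ell$ times. A union bound over $t$ and over the times of these reads bounds the probability of a jump by $N\binom q\ell(2/N)^\ell\le1/\ell!$. □

### 5.2. A Landscape without Spurious Stationary Points

We need a step function that is exponentially close to a polynomial.

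**Lemma 5.2.** *For each integer $\nu\in[\ell,\ell^2]$ there is a nondecreasing $C^1$ function $\sigma$ with the following properties.*

1. *It equals $0$ on $(-\infty,-\frac14]$ and $1$ on $[\frac14,\infty)$, and $\sigma(-r)=1-\sigma(r)$.*
2. *It satisfies $4\sigma(1-\sigma)\le\sigma'\le\nu$, and $\sigma'$ is $\nu^2$-Lipschitz.*
3. *Some polynomial $\widetilde\sigma$ of degree $2\nu+1$, with coefficients bounded by $2^{O(\nu)}$, satisfies $|\sigma-\widetilde\sigma|+|\sigma'-\widetilde\sigma'|\le2^{-\Omega(\nu)}$ on $[-10,10]$.*

*Proof.* See Appendix B.1. □

Let $\psi(r)=\sigma(r+\frac12)-\sigma(r-\frac12)$. It equals $1$ for $|r|\le\frac14$, vanishes for $|r|\ge\frac34$, and satisfies $r\psi'(r)\le0$. For a vector $e$, put $\Psi(e)=\prod_j\psi(e_j)$. Property 2 gives $|\psi'|\ge4\psi(1-\psi)$, and so
$$\|\nabla\Psi\|_1\ge4\Psi\sum_j(1-\psi(e_j))\ge4\Psi(1-\Psi).\tag{5.1}$$

Our variables are a clock $s\in[0,N-1]$ and two registers $x=(x^0,x^1)\in[-2,2]^{2m}$. Register indices are taken modulo 2. Define a curve $\gamma=(\gamma^0,\gamma^1)$ by setting, for each integer $t\in[0,N-1]$ and $|s-t|\le\frac34$,
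$$\gamma^t(s)=v_t,\qquad\gamma^{t+1}(s)=v_{t-1}+\sigma(s-t)(v_{t+1}-v_{t-1}).$$
The definitions agree where they overlap. One register holds a key while the other moves, and $\gamma$ is constant on $[0,\frac34]$. Set
$$g(s,x)=s\big(1-2\Psi(x-\gamma(s))\big)+\tfrac1N\|x-\gamma(0)\|^2 .$$
Descent moves the clock forward near the curve and backward away from it.

**Lemma 5.3.** *If $\operatorname{gap}_g(s,x)\le N^{-2}$, then $\operatorname{sign}(x^1)=v_{N-1}$.*

*Proof.* Let $e=x-\gamma(s)$. We have $e_j\partial_j\Psi(e)\le0$, and $\partial_j\Psi(e)=0$ unless $|e_j|\ge\frac14$. Comparing with the feasible point $(s,\gamma(s))$ gives
$$\tfrac s2\|\nabla\Psi(e)\|_1+\tfrac2N\langle x-\gamma(0),e\rangle\le N^{-2}.$$
If $s\le\frac34$, this implies $\|e\|^2\le1/(2N)$, so $\Psi(e)=1$ and $\nabla\Psi(e)=0$. If $s>\frac34$, it implies $s\|\nabla\Psi(e)\|_1=O(m/N)$, and by (5.1) the value $\Psi(e)$ is $o(1)$ or $1-o(1)$. Since $\|\gamma'\|_\infty\le2\nu$, in both cases
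$$\partial_sg=1-2\Psi(e)+2s\langle\nabla\Psi(e),\gamma'(s)\rangle=1-2\Psi(e)+o(1).$$

If $\Psi(e)=o(1)$, then $s>\frac34$, and comparison with $(0,x)$ gives a gap above $\frac12$. Thus $\Psi(e)=1-o(1)$. Comparison with $(N-1,x)$ now gives $N-1-s=O(N^{-2})$. Since $N-1$ is odd, $\gamma^1(s)=v_{N-1}$. Finally, $\Psi(e)>0$ implies $\|e\|_\infty<\frac34$. □

Although $g$ describes the whole curve, its value at a point depends only on the cells named by the two registers. An address splits into $p$ blocks, each with $N^{1/p}$ possible values. A table lookup is therefore a degree-$p$ form in the indicators of these blocks. This is the source of the exponent $p$.

**Lemma 5.4.** *There are $k\le N^{1/p}\ell^{O(1)}$, $\delta=N^{-O(1)}\le 1$ and polynomials $P_0,P_A,P_B$ on $\mathbb R^k$, with coefficients bounded by $N^{O(1)}$, such that:*

1. *$P_0$ is public and has degree $N^{O(1)}$. It has at most $N^{1/p}\ell^{O(1)}$ monomials, each involving $\ell^{O(1)}$ variables.*
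2. *$P_A$ and $P_B$ have degree $p$, and depend only on Alice's and Bob's input respectively.*
3. *For $P=P_0+P_A+P_B$ on $[-1,1]^k$, if $\operatorname{gap}_P(y)\le\delta$, then the signs of $m$ fixed coordinates of $y$ form $v_{N-1}$.*

*Proof.* See Appendix B.2. □

### 5.3. Reduction to One Regularized Taylor Model

It remains to remove the box and the high degree of $P_0$. We introduce variables for monomials and enforce relations $z_a=z_{a'}z_{a''}$ by quartic penalties. General penalties could create stationary points far from the box. These particular relations are weighted homogeneous, which lets us exclude such points by Euler's identity. This step is the reason for the condition $p\ge4$.

**Lemma 5.5.** *There are a constant $C_0$ and public numbers $\epsilon_0,\eta_0=N^{-O(1)}$ and $\Delta_0=N^{O(1)}$ with the following property. For $N^{1/p}\ell^{C_0}\le d\le N$ and $0<\eta\le\eta_0$, there is a public quartic $W$ on $\mathbb R^d$, with coefficients bounded by $(N/\eta)^{O(1)}$, such that*
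$$F(z)=W(z)+P_A(y)+P_B(y)+\eta\|z\|^{p+1},\qquad y=(z_1,\dots,z_k),$$
*satisfies $F(0)-\inf F\le\Delta_0$. Moreover, $\|\nabla F(z)\|\le\epsilon_0$ implies $y\in[-1,1]^k$ and $\operatorname{gap}_P(y)\le\delta$.*

*Proof.* See Appendix B.3. □

Neither $\epsilon_0$ nor $\Delta_0$ depends on $\eta$, while $\eta$ alone determines the Lipschitz constant of $\nabla^pF$. We can therefore match any prescribed $L,\Delta,\epsilon$.

**Theorem 5.6.** *For every $p\ge4$ there are constants $c,d_0$ such that the following holds. Let $n\ge2$, $d\ge d_0$, $L,\Delta,\epsilon\in[1/d,d]$ and $\Gamma\ge(nd)^c$. Then every $(Q,S)$-algorithm satisfies*
$$QS\ge\frac{nd^p}{\log^cd}.$$
*This remains true if each call reveals the entire function $f_i$. The same quantity is a lower bound on the total communication, in bits, when $n$ machines hold one component each and a coordinator must output an $\epsilon$-stationary point with probability $2/3$, using private channels to the machines and any number of rounds.*

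*Proof.* See Appendix B.4. □

**Remark 5.7.** Fix $L,\Delta,\epsilon$, let $\Gamma=(nd)^c$, and let $d$ be large. Theorems 4.1 and 5.6 show that the least possible $QS$ is $\widetilde\Theta(nd^p)$. The communication complexity is also $\widetilde\Theta(nd^p)$, since the coordinator can simulate a call by exchanging the state with one machine. For fixed $n$, any oracle bound that is polylogarithmic in $d$ requires $\widetilde\Omega(d^p)$ bits.

**Remark 5.8.** The hard objective is a degree-$p$ polynomial plus a multiple of $\|x\|^{p+1}$, which is the form of a single subproblem of Birgin et al. (2017). The bound thus applies to finding a stationary point of just one such model whose coefficients are spread over the components.

**Remark 5.9.** The hard instances have polynomially large Hessians, as Assumptions 3.1 and 3.2 allow. Some such growth is unavoidable. If $\nabla f$ is $L_1$-Lipschitz, gradient descent uses $O(n+nL_1\Delta/\epsilon^2)$ calls and stores $O(d)$ numbers.

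**Remaining gaps** We do not claim that $QS=\widetilde O(nd^p)$ is attainable for every smaller $S$. For $p\in\{2,3\}$ we prove only the upper bound $QS=\widetilde O(nd^2)$ at fixed $K$. We also leave open whether, for $p=3$, quadratic memory is compatible with the optimal $n^{5/6}K$ oracle rate.

## 6. Conclusion

For $p\ge4$, dimension-free oracle complexity requires essentially as many bits as the $p$-th derivative has entries. The storage used by Taylor expansion estimators therefore has the optimal exponent of $d$. For $p=3$, boundedness below makes a stored Hessian sufficient, with an oracle complexity that is logarithmic in $d$.

## A. Proof of Results in Section 4

Both algorithms stay in a ball of radius $(d\Gamma)^{O(1)}$. By Taylor's theorem and Assumption 3.3, all component derivatives of order at most $p$ are bounded by $(d\Gamma)^{O(1)}$ there. We round every stored number to a multiple of $\xi=(nd\Gamma)^{-C}$, for a large constant $C$. Each number then occupies $O(\log(nd\Gamma))$ bits. One pass of $n$ calls accumulates any derivative of $f$ with error $\xi(nd)^{O(1)}$.

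### A.1. Proof of Theorem 4.1

Choose $r$ so that $4Lr^p/p!=\epsilon/2$. At the current point $x$, accumulate symmetric tensors $J^{(j)}$ with errors $e_j=\|J^{(j)}-\nabla^jf(x)\|$. Let $h$ minimize
$$\sum_{j=1}^p\frac1{j!}J^{(j)}[h,\dots,h]+\frac{2L}{(p+1)!}\|h\|^{p+1}\quad\text{over }\|h\|\le r.$$
Lemmas 4.1 and 4.2 of Zhou & Gu (2022), with regularization parameter $2L$, give
$$\|h\|=r\ \Rightarrow\ f(x+h)\le f(x)-\frac{\epsilon r}{8(p+1)}+\sum_j\frac{e_jr^j}{j!},$$
$$\|h\|<r\ \Rightarrow\ \|\nabla f(x+h)\|\le\frac\epsilon2+\sum_j\frac{e_jr^{j-1}}{(j-1)!}.$$
Move to the rounding of $x+h$, and stop in the second case. All error terms, including the effect of rounding the point, are $\xi(nd\Gamma)^{O(1)}$. For large $C$, the output is $\epsilon$-stationary and each nonfinal step decreases $f$ by at least $\epsilon r/(16(p+1))$. There are thus $O(1+K)$ passes, which also confirms the bound on the radius. The state consists of $O(d^p)$ numbers. □

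### A.2. Proof of Theorem 4.3

Rescale so that $L=\Delta=1$. The accuracy becomes $\epsilon=K^{-3/4}$, and $\Gamma$ changes polynomially.

At a point $x$ with $f(x)\le f(0)$, take $A$ and $\varphi$ from Lemma 4.2. The map $h\mapsto h-A^{-1}\nabla\varphi(h)$ is a $\frac12$-contraction in $\|\cdot\|_A$ on $\{\|h\|_A\le10\}$, and it sends this set into $\{\|h\|_A\le7\}$. Its fixed point $h^*$ minimizes the convex function $\varphi$ on that set. Hence $\nabla f(x+h^*)=-\mu h^*$ and
$$f(x+h^*)\le f(x)-\frac1{2\mu}\|\nabla f(x+h^*)\|^2.\tag{A.1}$$

Accumulate $A$ in one pass, and iterate the map from $h=0$ using one pass for each gradient. Since $A\succeq I$ and $\|A\|\le(d\Gamma)^{O(1)}$, a rounded step differs from an exact step by $\xi(nd\Gamma)^{O(1)}$ in $\|\cdot\|_A$. Contraction keeps the accumulated error within twice that amount. After $O(\log(1/\xi))$ passes we have a point $x^+$ within $\xi(nd\Gamma)^{O(1)}$ of $x+h^*$.

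Use one more pass to estimate $\|\nabla f(x^+)\|$, and output $x^+$ if the estimate is at most $\epsilon/2$. Otherwise $\|\nabla f(x+h^*)\|\ge\epsilon/3$, and (A.1) gives $f(x^+)\le f(x)-\epsilon^2/(20\mu)$. We then repeat from $x^+$. There are $O(1+\epsilon^{-2})=O(1+K^{3/2})$ repetitions, each moving a distance at most $1$. Only one matrix and a constant number of vectors are stored. □

## B. Proof of Results in Section 5

### B.1. Proof of Lemma 5.2

Use Landau's kernel $\Lambda(r)=(1-r^2/100)^\nu$. Let $\sigma'(r)=(\Lambda(r)-\Lambda(\frac14))/Z$ on $[-\frac14,\frac14]$ and zero elsewhere, where $Z$ normalizes the integral to one. This gives property 1.

For large $\nu$ the numerator is at least $\frac12$ on $[-1/\nu,1/\nu]$, so $Z\ge1/\nu$. The upper bounds in property 2 follow. Since $\sigma'$ increases on $[-\frac14,0]$, we have $\sigma\le\sigma'/4$ there. By symmetry, $1-\sigma\le\sigma'/4$ on $[0,\frac14]$.

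Finally, let $\widetilde\sigma(r)=\frac12+Z^{-1}\int_0^r\Lambda$. It agrees with $\sigma$ at zero, and $|\widetilde\sigma'-\sigma'|\le\nu\Lambda(\frac14)\le\nu e^{-\nu/1600}$ on $[-10,10]$. □

### B.2. Proof of Lemma 5.4

The following lemma turns a computed quantity into a free variable.

**Lemma B.1.** *Let $B,M\ge1$, and let $Y,Z$ be boxes of diameter at most $B$. Suppose that $H:Y\times Z\to\mathbb R$ and $q:Y\to Z$ have first derivatives that are bounded by $B$ and $B$-Lipschitz. If $(y,z)$ has gap at most $1/M$ for $H(y,z)+M\|z-q(y)\|^2$, then $y$ has gap at most $6B^4/\sqrt M$ for $H(y,q(y))$.*

*Proof.* Let $u=z-q(y)$. For $y'\in Y$ and $\theta\in[0,1]$, put $h=y'-y$ and write
$$q(y+\theta h)-z=\theta Dq(y)h-u+e,\qquad\|e\|\le B^3\theta^2/2 .$$
Comparison with the feasible point $(y+\theta h,q(y+\theta h))$ gives
$$-\tfrac1M\le\theta\langle\nabla_yH+Dq^\top\nabla_zH,h\rangle-\langle\nabla_zH,u\rangle-2M\|u\|^2+\langle\nabla_zH+2Mu,e\rangle .$$
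At $\theta=0$ this gives $2M\|u\|^2\le B\|u\|+1/M$, so $\|u\|\le B/M$. At $\theta=M^{-1/2}$ it then gives $\langle\nabla_yH+Dq^\top\nabla_zH,h\rangle\ge-4B^4/\sqrt M$. Evaluating $\nabla H$ at $(y,q(y))$ instead of $(y,z)$ changes the left side by at most $2B^4/M$. □

*Proof of Lemma 5.4.* Until the last step, all bounds are uniform over instances and over $\nu\in[\ell,\ell^2]$.

**Step 1: lookups.** For a sign vector $\alpha$ and a real vector $a$ of the same length, let
$$\chi_\alpha(a)=\prod_i\sigma(2\alpha_ia_i-\tfrac14).$$
At most one $\alpha$ has $\chi_\alpha(a)\ne0$. If all $|a_i|\ge\frac14$, then $\chi_\alpha(a)$ is the indicator of $\alpha=\operatorname{sign}(a)$.

A *probe* $\iota$ specifies a player, a register $r$, a table $j$ and a bit position within a cell. There are $O(\ell^4)$ probes. Let $T_\iota[\alpha]\in\{\pm1\}$ be that player's bit at address $\alpha$, and let $x_\iota\in\mathbb R^\ell$ be the part of $x^r$ that addresses table $j$. Define
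$$\tau_\iota(x)=\sum_\alpha T_\iota[\alpha]\chi_\alpha(x_\iota)\in[-1,1].$$
Its square is public, because the terms have disjoint supports:
$$\tau_\iota(x)^2=\prod_i\big(\sigma(2x_{\iota,i}-\tfrac14)^2+\sigma(-2x_{\iota,i}-\tfrac14)^2\big).\tag{B.1}$$

**Step 2: a public formula for $g$.** Introduce a variable $c_\iota\in[-1,1]$ for each probe. For each register $r$, decode these variables as if they were the contents of the addressed cells.

- Each true table bit is a product of $b$ factors $(1+c_\iota+c_{\iota'}-c_\iota c_{\iota'})/2$, where $\iota,\iota'$ are matching probes of Alice and Bob. Let $a_{j,0},\dots,a_{j,\ell-1}$ be the decoded stamp bits of table $j$.
- Set $t_r=\sum_i2^i(1-a_{1,i})/2$.
- Set $E_r=\frac{1+(-1)^ra_{1,0}}2\prod_{j,i}\frac{1+a_{1,i}a_{j,i}}2$. On exact bits, this indicates that all stamps agree and have parity $r$.
- Let $(v_r^-,v_r^+)$ be the coordinatewise product of the decoded shares.

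For every $c$ in the cube, $t_r\in[0,N-1]$ and the other decoded quantities lie in $[-1,1]$. Define
$$\beta_r=E_r\,\psi(s-t_r)\prod_i\big(\psi(x_i^r-1)+\psi(x_i^r+1)\big)\;\Psi\big(x^{r+1}-v_r^--\sigma(s-t_r)(v_r^+-v_r^-)\big).$$
We claim that, at $c=\tau(x)$,
$$\beta_r=\sum_{t\equiv r\ (\mathrm{mod}\ 2)}\psi(s-t)\,\Psi(x-\gamma(s)).$$
A nonzero term on the right requires $\|x^r-v_t\|_\infty<\frac34$. Both sides therefore vanish unless $x^r$ is this close to some sign vector, in which case the probes return exact cell contents. If that sign vector is $v_t$ with $t\equiv r$, both sides equal the $t$-th term. Otherwise $E_r=0$ and both sides vanish.

Since $\sum_{t=0}^{N-1}\psi(s-t)=1$ on $[0,N-1]$, the public function
$$g_0(s,x,c)=s(1-2\beta_0-2\beta_1)+\tfrac1N\|x-\gamma(0)\|^2$$
satisfies $g_0(s,x,\tau(x))=g(s,x)$.

The argument $\rho=s-t_r$ may be as large as $N$, whereas we need every argument of $\sigma$ to lie in $[-10,10]$. For $|\rho|\le N$, put
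$$\vartheta(\rho)=\sigma\Big(\big(1-\tfrac{\rho^2}{4N^2}\big)^{N^2}-\tfrac12\Big),\qquad\widehat\rho=\rho\,\vartheta(\rho/3).$$
The power lies between $1-\rho^2/4$ and $e^{-\rho^2/4}$. Thus $\vartheta=1$ for $|\rho|\le1$, and $\vartheta=0$ for $|\rho|\ge3$. It follows that $|\widehat\rho|\le9$, that $\widehat\rho=\rho$ for $|\rho|\le3$, and that $\psi(\rho)=\vartheta(\rho)\psi(\widehat\rho)$. We use this expression for $\psi(\rho)$ in $\beta_r$, and replace $\sigma(\rho)$ by $\sigma(\widehat\rho)$. The value of $\beta_r$ is unchanged, and all arguments of $\sigma$ are now in range.

**Step 3: separating the players.** Apply Lemma B.1 to $H=g_0$ and $q=\tau$, with a large enough public $M=N^{O(1)}$. By Lemma 5.3, any point of gap at most $1/M$ for
$$g_1=\big[g_0+M\|c\|^2+M\|\tau(x)\|^2\big]-2M\sum_{\iota,\alpha}T_\iota[\alpha]\,c_\iota\chi_\alpha(x_\iota)\tag{B.2}$$
has $\operatorname{sign}(x^1)=v_{N-1}$. The bracket is public by (B.1).

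Split $\alpha$ and $x_\iota$ into $p$ blocks of length $\ell/p$. Then
$$c_\iota\chi_\alpha=(c_\iota\chi_{\alpha^1})\,\chi_{\alpha^2}\cdots\chi_{\alpha^p}.$$
Over all $\iota$ and $\alpha$, only $N^{1/p}\ell^{O(1)}$ distinct factors occur on the right. Call them *features*.

The formulas above compute the bracket and the features by a public circuit with $O(1)$ layers and $N^{1/p}\ell^{O(1)}$ gates. We arrange that all inputs and gate values lie in $[-1,1]$ and that each gate has one of two forms:

- $\sigma(10z)$, for an earlier value $z$;
- a polynomial in earlier values with $\ell^{O(1)}$ monomials, each involving $\ell^{O(1)}$ variables, whose degree and coefficients are bounded by $N^{O(1)}$.

To achieve this, first compute each factor of a long product, and the base of each high power, as a separate gate. These values already lie in $[-1,1]$, so the product or power is a single monomial. Quantities with a larger range enter only gates of constant degree. Rescaling them affinely to $[-1,1]$ therefore keeps the coefficients bounded by $N^{O(1)}$.

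Now $g_1$ is an affine function of one public gate, plus two degree-$p$ forms $P_A,P_B$ in the features. These forms collect Alice's and Bob's probes in (B.2).

**Step 4: freeing the gates.** Apply Lemma B.1 to each layer, from the last to the first. In each application, $z$ replaces the values of that layer, $y$ consists of the original inputs and the variables already freed, and $q$ gives the true values of the layer.

Every gate has first derivatives bounded by $N^{O(1)}$ and $N^{O(1)}$-Lipschitz on the whole cube. Constant-depth compositions inherit these bounds, so the lemma applies with $B=N^{O(1)}$. At each stage choose a public weight $N^{O(1)}$ large enough that the conclusion of the lemma meets the tolerance of the preceding stage.

After $O(1)$ applications, every gate $a$ has its own variable $y_a$. The objective consists of an affine term, $P_A+P_B$, and a public sum $\sum_aM_a(y_a-q_a(y))^2$, where $q_a$ is the formula of gate $a$. For some $\delta=N^{-O(1)}$, every point of gap at most $2\delta$ has $\operatorname{sign}(x^1)=v_{N-1}$.

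**Step 5: making the objective polynomial.** Replace $\sigma$ by $\widetilde\sigma$ in these penalties. The gap changes by at most $N^{O(1)}2^{-\Omega(\nu)}$. No exponent so far depends on $\nu$, so a choice $\nu=C\ell$ makes the change at most $\delta$. With this choice, $\widetilde\sigma$ has degree $O(\ell)$ and coefficients bounded by $N^{O(1)}$. The public part is the required $P_0$. □

### B.3. Proof of Lemma 5.5

Write $\rho=\max\{1,\|y\|_\infty\}$. Choose a public $B=N^{O(1)}$ such that $\deg P\le B$ and $|\partial_jP(y)|\le B\rho^{B-1}$ for all $y$ and $j$. Let $\kappa=\delta/(4k)$, and let $w=N^{O(1)}$ be an even integer with $w\ge1+B/\kappa$. Set $\epsilon_0=\kappa/(4w\sqrt N)$.

By repeated squaring, form a list of monomials $\phi_1,\dots,\phi_d$ with the following properties:

- $\phi_a=y_a$ for $a\le k$, and $\phi_a=\phi_{a'}\phi_{a''}$ with $a',a''<a$ for $a>k$;
- the list contains every nonconstant monomial of $P_0$ and every $y_j^w$;
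- all degrees $\omega_a=\deg\phi_a$ are at most $w$.

This needs at most $N^{1/p}\ell^{C_0}$ entries, and we pad the list with copies of $y_1^2$. There is then a public affine function $\widehat P_0$ with $\widehat P_0(\phi(y))=P_0(y)+\kappa\sum_jy_j^w$. Define $u_a(z)=z_a-z_{a'}z_{a''}$ for $a>k$, and
$$h(z)=\widehat P_0(z)+P_A(y)+P_B(y)+\eta\|z\|^{p+1},\qquad F=h+M\|u\|^2 .$$
Thus $W=\widehat P_0+M\|u\|^2$ is a public quartic.

Below, $R$ denotes a quantity $(N/\eta)^{O(1)}$ that is independent of $M$ and may change from line to line. We take $M=(N/\eta)^C$ with $C$ large. Suppose that $\|\nabla F(z)\|\le\epsilon_0$, and write $u=u(z)$.

**Step 1: $z$ is bounded.** Let $V=(\omega_az_a)_a$. Since $\omega_a=\omega_{a'}+\omega_{a''}$, we have $\langle\nabla u_a,V\rangle=\omega_au_a$. Also $\langle\nabla\|z\|^{p+1},V\rangle\ge\|z\|^{p+1}$ and $\|V\|\le w\|z\|$. Taking the inner product of $\nabla F$ with $V$ gives
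$$2M\|u\|^2+\eta\|z\|^{p+1}\le N^{O(1)}(1+\|z\|^p).$$
Hence $\|z\|\le R$ and $\|u\|^2\le R/M$.

**Step 2: $z$ is close to $\phi(y)$.** Let $\zeta=z-\phi(y)$. Induction on $a$ shows that
$$|\zeta_a|\le\big((1+\|u\|)^{\omega_a-1}-1\big)\rho^{\omega_a}.$$
Indeed, the bounds for $a'$ and $a''$ give $|z_{a'}z_{a''}-\phi_a|\le((1+\|u\|)^{\omega_a-2}-1)\rho^{\omega_a}$, and adding $|u_a|\le\|u\|$ proves the bound for $a$.

For large $M$ we have $w\|u\|\le\frac14$, so $|\zeta_a|\le2w\|u\|\rho^w\le\rho^w/2$. If $\rho>1$, apply this to $\phi_a=y_j^w$ with $|y_j|=\rho$ to get $\rho^w\le2\|z\|$. In every case, $\rho^w\le R$ and $\|\zeta\|\le R\|u\|$.

**Step 3: the residual has order $1/M$.** The map $u(\cdot)$ is quadratic and vanishes at $\phi(y)$. Therefore
$$\|Du(z)\zeta-u\|\le R\|\zeta\|^2\le R\|u\|^2\le\|u\|/2 .$$
It follows that $\langle\nabla F(z),\zeta\rangle\ge M\|u\|^2-R\|u\|$. The left side is at most $R\|u\|$, so $\|u\|\le R/M$.

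**Step 4: $y$ is nearly stationary.** Differentiating $u(\phi(y))=0$ gives $Du(\phi(y))D\phi(y)=0$, and hence $\|Du(z)D\phi(y)\|\le R\|u\|$. Consequently
$$\|\nabla(h\circ\phi)(y)-D\phi(y)^\top\nabla F(z)\|\le R\|\zeta\|+RM\|u\|^2\le R/M\le\epsilon_0 .$$
Since $\|D\phi(y)\|\le w\sqrt N\rho^{w-1}$, we obtain
$$\|\nabla(h\circ\phi)(y)\|\le\tfrac12\kappa\rho^{w-1},\qquad\text{where }h\circ\phi=P+\kappa\sum_jy_j^w+\eta\|\phi\|^{p+1}.\tag{B.3}$$

The last term is nondecreasing in each $|y_j|$, because the $\phi_a$ are monomials. If $|y_j|=\rho\ge1$, then
$$\operatorname{sign}(y_j)\,\partial_j(h\circ\phi)\ge(\kappa w-B)\rho^{w-1}\ge\kappa\rho^{w-1},$$
which contradicts (B.3). So $y\in(-1,1)^k$ and $\rho=1$. For any $y'$ in the cube, (B.3) and the convexity of $\sum_jy_j^w$ give
$$\langle\nabla P(y),y-y'\rangle\le\kappa\sqrt k+\kappa k+\eta N^{O(1)}\le\delta,$$
provided that $\eta\le\eta_0$ for a suitable $\eta_0=N^{-O(1)}$.

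**Step 5: the initial gap.** The function $F$ is coercive, so it has a global minimizer, to which the preceding steps apply. At that point $\|z\|_\infty\le2$. Dropping the two nonnegative terms that contain $M$ and $\eta$ shows that $\inf F\ge-N^{O(1)}$. Finally, $F(0)=P(0)\le N^{O(1)}$. □

### B.4. Proof of Theorem 5.6

Let $\ell$ be the largest multiple of $p$ with $2^{\ell/p}\ell^{C_0}\le d$. For large $d$, we have $d\le N\le d^p$ and $N\ge d^p/\log^{O(1)}d$.

**Scaling.** In Lemma 5.5, take
$$\mu=\frac\Delta{\Delta_0},\qquad\lambda=\frac\epsilon{\mu\epsilon_0},\qquad\eta=\min\Big\{\eta_0,\frac L{(p+1)!\,\mu\lambda^{p+1}}\Big\},\qquad f(x)=\mu F(\lambda x).$$
These three parameters and their inverses are bounded by $d^{O(1)}$. The $p$-th derivative of $\|\cdot\|^{p+1}$ is $(p+1)!$-Lipschitz (Rodomanov & Nesterov, 2020), and the rest of $f$ is a polynomial of degree at most $p$. So $\nabla^pf$ is $L$-Lipschitz, and this remains true after adding any polynomial of degree at most $p$. Also $f(0)-\inf f\le\Delta$. By Lemmas 5.4 and 5.5, every $\epsilon$-stationary point of $f$ displays $v_{N-1}$ in its signs.

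**Hiding Alice's component.** Write $f=f_A+f_B$, where $f_A$ is the rescaled $P_A$ and $f_B$ is known to Bob. Identify polynomials of degree at most $p$ with their coefficient vectors, and let $G=d^{O(1)}$ be a public bound on $\|f_A\|$.

Using public randomness, draw a uniform index $j\in\{1,\dots,n\}$ and independent polynomials $\xi_1,\dots,\xi_n$ with independent $\mathcal N(0,\varsigma^2)$ coefficients, where $\varsigma=50nG$. Let $\bar\xi$ be their mean. Consider two decompositions of $f$:
$$\mathcal I_j:\ f_i=f_B+\xi_i-\bar\xi+n\,\mathbf 1\{i=j\}f_A,\qquad\qquad\mathcal I_*:\ f_i=f_B+\xi_i-\bar\xi+f_A .$$
Both satisfy Assumptions 3.1 and 3.2. By Markov's inequality, they satisfy Assumption 3.3 with probability at least $0.99$ when $c$ is large.

The vector $(\xi_i-\bar\xi)_i$ is an isotropic Gaussian on the subspace of tuples with sum zero. The two decompositions differ by a shift in this subspace of norm at most $nG$. For each $j$, their laws are therefore within total variation distance $nG/(2\varsigma)=0.01$.

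Run the algorithm for at most $Q$ calls. The instance $\mathcal I_*$ is independent of $j$, so on it component $j$ receives more than $100Q/n$ calls with probability at most $0.01$. On $\mathcal I_j$ this probability is at most $0.02$.

**The protocol.** In $\mathcal I_j$, component $j$ still contains $f_B$, which Alice does not know. We therefore apply one more shift of the same kind. Let $\widetilde f_B$ be the rescaled $P_B$, so that $f_B-\widetilde f_B$ is public, and take $G$ to bound $\|\widetilde f_B\|$ as well. Subtract $\widetilde f_B$ from component $j$ and add $\widetilde f_B/(n-1)$ to every other component. This shift has sum zero and norm at most $nG$. It preserves Assumptions 3.1 and 3.2, and also Assumption 3.3 on the same event after increasing $c$. It raises the probability of more than $100Q/n$ calls to component $j$ to at most $0.03$. Alice now knows $f_j$, and Bob knows all the other components.

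Bob simulates the algorithm on this instance. For each call to component $j$, he sends the state to Alice, who returns the updated state. He aborts if more than $100Q/n$ such calls are requested. At the end he announces the $m$ relevant signs of the output.

This protocol errs with probability at most $\frac13+0.01+0.03<\frac25$ and uses $O(QS/n+m)$ bits. Lemma 5.1 gives $QS/n=\Omega(N)$, which is the stated bound after increasing $c$. The simulation is unchanged if a call reveals all of $f_i$.

For the distributed statement, Alice plays machine $j$, while Bob plays the coordinator and the other machines. If the total communication is at most $C$, the same comparison with $\mathcal I_*$ shows that channel $j$ carries at most $100C/n$ bits with probability at least $0.97$. Lemma 5.1 then gives $C/n=\Omega(N)$. □
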